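# Worst-Case Regret and Displacement of Minimizers of Jointly Convex Integral Functionals, with an Application to Mid-Course Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrands that are jointly convex in a decision and a random vector in $\mathbb R^N$, and 1-Lipschitz in the latter. For two laws with finite first moments, the largest loss caused by optimizing under the wrong one equals a supremum of Bregman transport costs. Under strong convexity in a Hilbert space decision, the largest displacement of the minimizer is determined within a factor $\sqrt2$, and exactly when $N=1$. We characterize the laws at which the loss is quadratic, and the displacement linear, in the $\infty$-Wasserstein distance. The best constants are found up to factors independent of $N$.

**Keywords:** integral functionals, stochastic optimization, quantitative stability, optimal transport, Bregman divergence, mid-course maneuver problems

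---

Lucchetti and Wets [**8**] give conditions for integral functionals to Mosco-epi-converge when the measures converge narrowly; see [**5**] for later developments. Their last application, a mid-course maneuver problem, has a particular structure. The decision is infinite dimensional, the random element is finite dimensional, and the integrand is convex in the two *jointly*. In [**8**], this convexity and the absolute continuity of the law serve to verify the hypotheses of a qualitative theorem. We ask what they are worth quantitatively. Given laws $\mu$ and $\nu$, how much can be lost, in the worst such problem, by using a decision optimal for $\nu$ when the true law is $\mu$? How far can the optimal decision move?

The standard estimates compare the two functionals value by value; see Rachev and Römisch [**12**] and, for general transport costs, [**11**]. For Lipschitz integrands they give a loss of the order of the Wasserstein distance $W_1$. Under strong convexity they give a displacement of order $W_1^{1/2}$; see [**14**] and, in infinite dimensions, [**7**]. These orders are attained by *separately* convex integrands, however smooth $\mu$ may be. Take $f(u,x)=u^2/2-ux/\sqrt h$ with $|u|\le\sqrt h$, and translate a centered law by $h$: the minimizer moves by $\sqrt h$ and the loss is $h/2$. Shapiro [**16**] and Römisch and Schultz [**15**] obtain Lipschitz estimates by comparing derivatives instead. Those become explicit for smooth integrands or linear recourse, with constants that depend on the smoothness or on the recourse matrix.

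We treat all jointly convex integrands that are 1-Lipschitz in the random vector, with no smoothness or polyhedral assumption. Section 1 computes the worst loss exactly, for every pair of laws with finite first moments. Under strong convexity it gives the worst displacement within a factor $\sqrt2$. On the line, the squared displacement is exactly twice the area of the largest rectangle between the two distribution functions. Section 2 identifies the laws at which the standard orders can be improved, and those at which both exponents double for perturbations measured in $W_\infty$. Section 3 returns to the maneuver problem, for laws with bounded support.

Transport with a Bregman cost goes back to Carlier and Jimenez [**3**], and has been used to define ambiguity sets [**10**]. To our knowledge, its identification with a worst-case loss is new. Section 2 borrows two ideas from the work of Carlier, Delalande and Mérigot [**2**] on pushforwards by optimal maps: controlling a convex function through its Laplacian, and splitting a coupling into short and long moves.

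## 1. Setting and general results.

Let $\Xi=\mathbb R^N$ with the Euclidean norm, and let $\mathcal L$ be the set of convex 1-Lipschitz functions on $\Xi$. Throughout, $\mu$ and $\nu$ are Borel probability measures on $\Xi$ with finite first moments. For a Banach space $U$ and $f:U\times\Xi\to\mathbb R\cup\{\infty\}$, put
$$E^\mu f(u):=\int_\Xi f(u,x)\,\mu(dx).$$
First-stage costs and constraints are included in $f$.

**Condition 1.** *$f$ is convex and lower semicontinuous (lsc) on $U\times\Xi$, and $\operatorname{dom}f=D\times\Xi$ with $D\neq\emptyset$.*

**Condition 2.** *$f(u,\cdot)\in\mathcal L$ for all $u\in D$.*

Then $E^\mu f$ is convex and finite on $D$. It is lsc by Fatou's lemma, since $f$ has a continuous affine minorant. The next condition is used only for the displacement.

**Condition 3.** *$U$ is a Hilbert space and $(u,x)\mapsto f(u,x)-\frac12\|u\|^2$ is convex.*

Under conditions 1–3, $E^\mu f$ has a unique minimizer $u_\mu$. Other Lipschitz and strong convexity constants reduce to these by rescaling $f$ and the norm of $U$.

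The *worst-case regret* and the *worst-case displacement* are
$$\operatorname{reg}(\mu,\nu):=\sup\{E^\mu f(u)-\inf E^\mu f \mid (U,f)\text{ satisfies 1–2},\ u\in\operatorname{argmin}E^\nu f\},$$
$$\operatorname{dis}(\mu,\nu):=\sup\{\|u_\mu-u_\nu\| \mid (U,f)\text{ satisfies 1–3}\}.$$
Note that $\operatorname{dis}$ is symmetric and satisfies the triangle inequality.

For a Borel cost $c\ge0$, let $T(c):=\inf_\pi\int c\,d\pi$, where $\pi(dx,dy)$ ranges over the couplings of $\mu(dx)$ and $\nu(dy)$. For $1\le p\le\infty$, let $W_p(\mu,\nu):=\min_\pi\|x-y\|_{L^p(\pi)}$. We use Kantorovich duality [**17**, theorem 5.10] in the following form. For a continuous cost $c\geq 0$ on a product of Polish spaces, $T(c)$ is the supremum of $\int A\,d\mu+\int B\,d\nu$ over bounded continuous $A,B$ with $A(x)+B(y)\le c(x,y)$ for all $x,y$.

For $\phi\in\mathcal L$, the symbol $\phi'$ stands for a Borel selection of the subdifferential $\partial\phi$. Our two costs are the Bregman divergence and twice the Jensen difference [**1**]:
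$$b_\phi(x,y):=\phi(x)-\phi(y)-\phi'(y)\cdot(x-y),\qquad c_\phi(x,y):=\phi(x)+\phi(y)-2\phi\big(\tfrac{x+y}2\big).$$
They satisfy $0\le b_\phi\le2|x-y|$ and $0\le c_\phi\le|x-y|$.

Two lemmas reduce the displacement to scalar decisions. For an integrand $g(t,x)$ with $t$ real, we write $G_\mu:=E^\mu g$.

**Lemma 4.** *Let $f$ satisfy conditions 1–3. Put $\delta=\|u_\mu-u_\nu\|$, $u_t=(1-t)u_\mu+tu_\nu$, and $g(t,x)=f(u_t,x)-\frac12t^2\delta^2$ for $t\in[0,1]$. Then $g$ satisfies conditions 1–2 with $D=[0,1]$, and*
$$s\delta^2\le G_\mu(s)-G_\mu(0)+G_\nu(1-s)-G_\nu(1),\qquad 0\le s\le1.\tag{1}$$
*Moreover, $\operatorname{dis}(\mu,\nu)^2\le\operatorname{reg}(\mu,\nu)$.*

**Proof.** The function $g$ is convex because $\|u_t\|^2-t^2\delta^2$ is affine in $t$. The other requirements are inherited from $f$.

Since $G_\mu(t)+\frac12t^2\delta^2$ is minimal at $0$, the right derivative of $G_\mu$ at $0$ is nonnegative. So $G_\mu$ is nondecreasing. Since $G_\nu(t)+\frac12t^2\delta^2$ is minimal at $1$, the left derivative of $G_\nu$ at $1$ is at most $-\delta^2$. So $G_\nu(t)+t\delta^2$ is nonincreasing. These two facts give (1).

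They also show that, for the integrand $g(t,x)+t\delta^2$, the decision $t=1$ is optimal under $\nu$ and has regret at least $\delta^2$ under $\mu$. □

**Lemma 5.** *Let $g:\mathbb R\times\Xi\to\mathbb R$ be convex, with $g(t,\cdot)\in\mathcal L$ for all $t$. If $s<t$, $a\in\partial G_\mu(s)$ and $b\in\partial G_\nu(t)$, then*
$$(t-s)(a-b)\le\operatorname{dis}(\mu,\nu)^2.$$

**Proof.** We may suppose that the left side equals $\delta^2$ with $\delta>0$. Let $k=(t-s)/\delta$ and
$$f(u,x)=\tfrac12u^2+g(s+ku,x)-kau,\qquad u\in\mathbb R.$$
Conditions 1–3 hold. We have $0\in\partial E^\mu f(0)$ and $0=\delta+k(b-a)\in\partial E^\nu f(\delta)$. Thus $u_\mu=0$ and $u_\nu=\delta$. □

**Theorem 6. The worst-case regret.** *With the supremum taken over all $\phi\in\mathcal L$ and all selections $\phi'$,*
$$\operatorname{reg}(\mu,\nu)=\sup T(b_\phi).$$

**Proof.** Let $f$ satisfy conditions 1–2, and take $u_1\in\operatorname{argmin}E^\nu f$ and $u_0\in D$. Set $g(t,x)=f((1-t)u_0+tu_1,x)$ for $t\in[0,1]$.

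Fix $t\in(0,1)$ and put $\phi=g(t,\cdot)$. Let $(\beta(y),\phi'(y))$ be the element of least norm of $\partial g(t,y)$. It is Borel in $y$, being a limit of gradients of Moreau envelopes. The subgradient inequality, tested at $(0,y)$ and $(1,y)$, gives
$$\frac{g(t,y)-g(0,y)}t\le\beta(y)\le\frac{g(1,y)-g(t,y)}{1-t}.$$
So $\beta$ is $\nu$-integrable, and $\int\beta\,d\nu\le0$ by the optimality of $u_1$. Tested at $(0,x)$, the same inequality reads
$$g(t,x)-g(0,x)\le b_\phi(x,y)+t\beta(y).$$
Integration against an arbitrary coupling yields $G_\mu(t)-G_\mu(0)\le T(b_\phi)$. Letting $t\uparrow1$ and using lower semicontinuity, we get $E^\mu f(u_1)-E^\mu f(u_0)\le\sup T(b_\phi)$.

Conversely, fix $\phi$, $\phi'$ and $\varepsilon>0$. Carry $\nu$ to the graph of $\partial\phi$, which is closed, by $y\mapsto(y,\phi'(y))$. This leaves the transport cost unchanged and makes the cost function continuous. Duality therefore provides bounded Borel functions $A,B$ on $\Xi$ with
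$$A(x)+B(y)\le b_\phi(x,y),\qquad\int B\,d\nu=0,\qquad\int A\,d\mu\ge T(b_\phi)-\varepsilon.$$
Define
$$g(t,x):=\sup_{y\in\Xi}\{\phi(y)+\phi'(y)\cdot(x-y)+(1-t)B(y)\}.$$
This is a finite-valued supremum of affine functions of $(t,x)$, and it satisfies conditions 1–2. Furthermore,
$$g(1,\cdot)=\phi,\qquad g(t,\cdot)\ge\phi+(1-t)B,\qquad g(0,\cdot)\le\phi-A.$$
The first two relations show that $t=1$ minimizes $G_\nu$. The first and third show that $G_\mu(1)-G_\mu(0)\ge T(b_\phi)-\varepsilon$. □

**Theorem 7. The worst-case displacement.** *Let $J=\sup_{\phi\in\mathcal L}T(c_\phi)$. Then*
$$J\le\operatorname{dis}(\mu,\nu)^2\le2J.$$

**Proof.** Take $g$ and $\delta$ as in lemma 4, and let $\phi=g(\frac12,\cdot)$. Joint convexity gives $g(0,x)+g(1,y)\ge2\phi(\frac{x+y}2)$. By (1) with $s=\frac12$, every coupling $\pi$ satisfies
$$\tfrac12\delta^2\le\int[\phi(x)+\phi(y)-g(0,x)-g(1,y)]\,d\pi\le\int c_\phi\,d\pi.$$
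This proves the upper bound.

For the lower bound, let $\phi\in\mathcal L$, and let $A,B$ be bounded and continuous with $A(x)+B(y)\le c_\phi(x,y)$. The functions $h_0=\phi-A$ and $h_1=\phi-B$ satisfy $h_0(x)+h_1(y)\ge2\phi(\frac{x+y}2)$. Hence their conjugates satisfy $h_0^*+h_1^*\le2\phi^*$. Each $h_i^*-\phi^*$ is bounded on $\operatorname{dom}\phi^*$, which lies in the unit ball. Therefore
$$g(t,x):=\sup_{z\in\operatorname{dom}\phi^*}\{z\cdot x-(1-t)h_0^*(z)-th_1^*(z)\}$$
meets the hypotheses of lemma 5. It satisfies $g(0,\cdot)\le h_0$, $g(1,\cdot)\le h_1$ and $g(\frac12,\cdot)\ge\phi$. Thus
$$\int_0^{1/2}[G_\mu'(s)-G_\nu'(s+\tfrac12)]\,ds=G_\mu(\tfrac12)-G_\mu(0)+G_\nu(\tfrac12)-G_\nu(1)\ge\int A\,d\mu+\int B\,d\nu.$$
By lemma 5, the integrand on the left is at most $2\operatorname{dis}(\mu,\nu)^2$. Duality now gives $T(c_\phi)\le\operatorname{dis}(\mu,\nu)^2$. □

When $N=1$, let $F_\mu,F_\nu$ be the distribution functions, and put
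$$\operatorname{rect}(\mu,\nu):=\sup_{x<y}\,(y-x)\max\{F_\mu(x)-F_\nu(y),\ F_\nu(x)-F_\mu(y)\}.$$
This is the supremum of the areas of the axis-parallel rectangles between the two graphs. By comparison, $W_1$ is the whole area between them.

**Theorem 8. The displacement on the line.** *If $N=1$, then*
$$\operatorname{dis}(\mu,\nu)^2=2\operatorname{rect}(\mu,\nu).$$

**Proof.** For $g(t,x)=|t-x|$ we have $2F_\mu(t)-1\in\partial G_\mu(t)$, and likewise for $\nu$. Lemma 5 and symmetry give $\operatorname{dis}^2\ge2\operatorname{rect}$.

For the converse we may assume that both laws are carried by an interval $[-n,n]$. Indeed, projecting them onto $[-n,n]$ does not increase $\operatorname{rect}$, and the projections converge in $\operatorname{dis}$ as $n\to\infty$, because $\operatorname{dis}^2\le2W_1$ by theorem 7.

Take $g$ and $\delta$ as in lemma 4, and fix $s\in(0,\frac12)$. Let $\psi_0,\psi_1$ be the conjugates of $g(s,\cdot)$ and $g(1-s,\cdot)$. Choose
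$$(a(x),z_0(x))\in\partial g(s,x),\qquad(b(y),z_1(y))\in\partial g(1-s,y).$$
The functions $z_0,z_1$ are nondecreasing, with values in $[-1,1]$. The subgradient inequalities between the levels $s$ and $1-s$ say that
$$\psi_1(z_0(x))\le\psi_0(z_0(x))-(1-2s)a(x),\qquad\psi_0(z_1(y))\le\psi_1(z_1(y))+(1-2s)b(y),$$
where the right sides are finite.

Let $P\subset[-1,1]$ be the compact interval spanned by the values of $z_0$ and $z_1$ on $[-n,n]$. On $P$, both $\psi_i$ are finite, convex and lsc, hence absolutely continuous. Put $\chi=\psi_0-\psi_1$. We have $g(s,x)-g(0,x)\le sa(x)$ and $g(1-s,y)-g(1,y)\le-sb(y)$. So (1) and Fubini's theorem yield
$$\begin{aligned}(1-2s)\delta^2&\le\int\chi\circ z_0\,d\mu-\int\chi\circ z_1\,d\nu\\&=\int_P\big(\psi_1'(z)-\psi_0'(z)\big)\big(\mu\{z_0\le z\}-\nu\{z_1\le z\}\big)\,dz.\end{aligned}$$

Consider $z\in\operatorname{int}P$ at which $x=\psi_0'(z)$ and $y=\psi_1'(z)$ exist. Then $x$ is the only point where $z$ is a subgradient of $g(s,\cdot)$. Hence $z_0<z$ to the left of $x$ and $z_0>z$ to its right. It follows that
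$$F_\mu(x-)\le\mu\{z_0\le z\}\le F_\mu(x),\qquad\text{and similarly}\qquad F_\nu(y-)\le\nu\{z_1\le z\}\le F_\nu(y).$$
If $x<y$, the last integrand is at most $(y-x)(F_\mu(x)-F_\nu(y-))\le\operatorname{rect}(\mu,\nu)$. The case $y<x$ is symmetric, and the integrand vanishes if $x=y$. Since $P$ has length at most 2, letting $s\downarrow0$ finishes the proof. □

Both constants in theorem 7 are optimal. For unit masses at $0$ and $1$, we have $\operatorname{dis}^2=2$ and $J\le1$. For the uniform laws on $[-1,0]$ and $[0,1]$, we have $\operatorname{dis}^2=\frac12$, while $\phi=|\cdot|$ gives, for every coupling,
$$\int c_\phi\,d\pi=1-\int|x+y|\,d\pi\ge1-\int|x+\tfrac12|\,d\mu-\int|y-\tfrac12|\,d\nu=\tfrac12.$$

## 2. Rates of convergence.

We now fix $\mu$ and let $\nu$ vary. The governing quantity is
$$K(\mu):=\sup\Big\{\int\Delta\phi\,d\mu\ \Big|\ \phi\in\mathcal L\cap C^2\Big\}\in(0,\infty].$$

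Let $Z$ be a standard Gaussian vector in $\Xi$, and let $P_\tau\psi(x)=\mathbb E\,\psi(x+\sqrt\tau Z)$. Let $\rho_\tau$ be the continuous density of the convolution of $\mu$ with the law of $\sqrt\tau Z$. If $\psi\in\mathcal L$, then $\Delta\psi$ is a nonnegative measure, and $P_\tau\psi\in\mathcal L$ is smooth with bounded Hessian. Thus
$$I_\tau(\psi):=\int\Delta P_\tau\psi\,d\mu=\int\rho_\tau\,d(\Delta\psi)\le K(\mu).\tag{2}$$
We also have
$$\Delta P_\tau\psi(x)=\tau^{-1}\,\mathbb E\big[(\psi(x+\sqrt\tau Z)-\psi(x))(|Z|^2-N)\big].$$
By dominated convergence, $I_\tau(\psi)$ is therefore continuous in $\tau>0$, and continuous along pointwise convergent sequences in $\mathcal L$.

**Lemma 9.** *(i) If $\mu$ has a density bounded above by some $\bar\rho\in BV(\mathbb R^N)$, then $K(\mu)\le|D\bar\rho|(\mathbb R^N)$. For the standard Gaussian law, $K(\mu)=\mathbb E|Z|$.*

*(ii) If $K(\mu)<\infty$, then $\mu$ has a density $\rho$, and $N\omega_N^{1/N}\|\rho\|_{N/(N-1)}\le K(\mu)$. Here $\omega_N$ is the volume of the unit ball, and the norm is that of $L^\infty$ when $N=1$.*

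**Proof.** (i) Let $\phi\in\mathcal L\cap C^2$. Take smooth cutoffs $0\le\eta_k\le1$ with $\eta_k\to1$ and $\|\nabla\eta_k\|_\infty\to0$. Then
$$\int\eta_k\Delta\phi\,d\mu\le\int\operatorname{div}(\eta_k\nabla\phi)\,\bar\rho\,dx+o(1)\le|D\bar\rho|(\mathbb R^N)+o(1),$$
and Fatou's lemma applies. For the Gaussian law this bound is $\mathbb E|Z|$. It is approached by $\phi=(\varepsilon+|x|^2)^{1/2}$, since $\mathbb E\Delta\phi(Z)=\mathbb E[Z\cdot\nabla\phi(Z)]$.

(ii) We follow the transport proof of the Sobolev inequality [**4**]. Let $h$ be a bounded probability density with compact support. By the theorems of Brenier and McCann (see [**9**]), there is $\psi\in\mathcal L$ whose gradient carries $h\,dx$ to the uniform law on the unit ball. The absolutely continuous part of its Hessian has determinant $\omega_Nh$ a.e. on $\{h>0\}$.

The arithmetic-geometric mean inequality gives $\Delta\psi\ge N(\omega_Nh)^{1/N}dx$. By (2),
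$$N\omega_N^{1/N}\int h^{1/N}\rho_\tau\,dx\le K(\mu).$$
Taking the supremum over $h$ gives the asserted bound for $\rho_\tau$. Now let $\tau\downarrow0$ and use weak\* compactness. □

The next lemma bounds the worst move of length $r$ by a Gaussian average, with a constant that does not depend on the dimension.

**Lemma 10.** *For every coupling $\pi$ of $\mu$ and $\nu$, and every $r>0$,*
$$\operatorname{reg}(\mu,\nu)\le9K(\mu)r^2+2\int_{|x-y|>r}|x-y|\,d\pi.$$

**Proof.** Let $\phi\in\mathcal L$ and $y=x+\sigma v$, with $|v|=1$ and $0\le\sigma\le r$. The function $\theta(h)=\phi(x+h)-\phi(x)-\phi'(x)\cdot h$ is convex and nonnegative, and $\theta(0)=0$. From $\phi'(y)\cdot(y-x)\le\phi(2y-x)-\phi(y)$ we obtain
$$b_\phi(x,y)\le\theta(2\sigma v)-2\theta(\sigma v)\le\theta(2rv).$$
Put $\zeta=Z\cdot v$. Apply Jensen's inequality conditionally on $\zeta$, and then use $\theta(\lambda h)\ge\lambda\theta(h)$ for $\lambda\ge1$:
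$$P_{4r^2}\phi(x)-\phi(x)=\mathbb E\,\theta(2rZ)\ge\mathbb E\,\theta(2r\zeta v)\ge\mathbb E[\zeta 1_{\{\zeta\ge1\}}]\,\theta(2rv)=\frac{\theta(2rv)}{\sqrt{2\pi e}}.$$
On the other hand, the heat equation and (2) give
$$\int(P_{4r^2}\phi-\phi)\,d\mu=\frac12\int_0^{4r^2}I_\tau(\phi)\,d\tau\le2K(\mu)r^2.$$
So the integral of $b_\phi$ over $\{|x-y|\le r\}$ is at most $2\sqrt{2\pi e}\,K(\mu)r^2\le9K(\mu)r^2$. Elsewhere use $b_\phi\le2|x-y|$, and apply theorem 6. □

**Lemma 11.** *Let $\Lambda<\infty$. If $\operatorname{dis}(\mu,\nu)^2\le\Lambda W_\infty(\mu,\nu)^2$ whenever $W_\infty(\mu,\nu)<\infty$, then $K(\mu)\le2\pi\Lambda$.*

**Proof.** Let $\phi\in\mathcal L\cap C^2$ have bounded Hessian $H$, and let $w\in\Xi$. Put $V=-Hw/|Hw|$, with $V=0$ where $Hw=0$. Let $\nu$ be the image of $\mu$ under $x\mapsto x+rV(x)$. Lemma 5, applied to $g(t,x)=\phi(x+tw)$ at the points $0$ and $r$, gives
$$r\int w\cdot[\nabla\phi(x)-\nabla\phi(x+rV(x)+rw)]\,d\mu\le\Lambda r^2.$$
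Dividing by $r^2$ and letting $r\downarrow0$, we get
$$\int(|Hw|-w\cdot Hw)\,d\mu\le\Lambda.$$
Now take $w=Z/\sqrt{2\pi}$ and average. We have $\mathbb E[Z\cdot HZ]=\Delta\phi$ and $\mathbb E|HZ|\ge\sqrt{2/\pi}\,\|H\|$, where $\|H\|$ is the operator norm. Hence $\int(2\|H\|-\Delta\phi)\,d\mu\le2\pi\Lambda$. Applying this to the translates of $\phi$ and averaging once more,
$$\int(2\|\nabla^2\phi\|-\Delta\phi)\,\rho_\tau\,dx\le2\pi\Lambda.\tag{3}$$

To replace the operator norm by the trace we use Hessians of rank one. Let $\psi\in\mathcal L$ be polyhedral. Its gradient jumps across finitely many facets, each time in the direction of the unit normal $n$. Its distributional Hessian is thus $(n\otimes n)\Delta\psi$, whose variation measure for the operator norm is $\Delta\psi$. By lower semicontinuity of the variation with the continuous weight $\rho_\tau$,
$$\liminf_{\varepsilon\downarrow0}\int\|\nabla^2P_\varepsilon\psi\|\,\rho_\tau\,dx\ge I_\tau(\psi).$$
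Also $\int(\Delta P_\varepsilon\psi)\rho_\tau\,dx=I_{\tau+\varepsilon}(\psi)\to I_\tau(\psi)$. So (3), with $\phi=P_\varepsilon\psi$, gives $I_\tau(\psi)\le2\pi\Lambda$.

Every member of $\mathcal L$ is a pointwise limit of polyhedral members, so this bound holds on all of $\mathcal L$. Finally, for $\psi\in\mathcal L\cap C^2$, Fatou's lemma gives $\int\Delta\psi\,d\mu\le\liminf_{\tau\downarrow0}I_\tau(\psi)\le2\pi\Lambda$. □

**Theorem 12. Quadratic regret and Lipschitz minimizers.** *For every $\mu$, with suprema taken over the $\nu$ such that $0<W_\infty(\mu,\nu)<\infty$,*
$$\frac{K(\mu)}{2\pi}\le\sup_\nu\frac{\operatorname{dis}(\mu,\nu)^2}{W_\infty(\mu,\nu)^2}\le\sup_\nu\frac{\operatorname{reg}(\mu,\nu)}{W_\infty(\mu,\nu)^2}\le9K(\mu).$$
*If $K(\mu)<\infty$ and $1<p<\infty$, then for all $\nu$,*
$$\operatorname{dis}(\mu,\nu)^2\le\operatorname{reg}(\mu,\nu)\le11\,K(\mu)^{\frac{p-1}{p+1}}\,W_p(\mu,\nu)^{\frac{2p}{p+1}}.$$
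*For no such $\mu$ can the exponent of $W_p$ be raised, even in the bound for $\operatorname{dis}^2$.*

**Proof.** The first assertion combines lemmas 11, 4 and 10, the last with $r=W_\infty(\mu,\nu)$. For finite $p$, lemma 10 gives $\operatorname{reg}\le9K(\mu)r^2+2W_p^pr^{1-p}$, and we choose $r^{p+1}=W_p^p/K(\mu)$.

For the last assertion, let $F$ be the distribution function of the first coordinate under $\mu$. It is absolutely continuous by lemma 9, so $0<F'(a)<\infty$ for some $a$. Form $\nu$ by shifting the mass in the slab $\{a<x_1\le a+2r\}$ by $2r$ along the first axis. Then $W_p^p=O(r^{p+1})$ as $r\downarrow0$. Theorem 8, applied to integrands that depend on $x$ only through $x_1$, gives
$$\operatorname{dis}(\mu,\nu)^2\ge2r(F(a+r)-F(a))\sim2F'(a)r^2.\qquad\square$$

At the standard Gaussian law, for example, the best constant in $\operatorname{dis}\le C\,W_\infty$ is of exact order $N^{1/4}$. A much weaker property of $\mu$ decides whether the standard orders can be improved at all.

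**Theorem 13. Improvement on the standard orders.** *Let $1<p\le\infty$. The following are equivalent:*

*(i) every finite convex function on $\Xi$ is differentiable $\mu$-a.e.;*

*(ii) $\operatorname{reg}(\mu,\nu)=o(W_p(\mu,\nu))$ as $W_p(\mu,\nu)\to0$;*

*(iii) $\operatorname{dis}(\mu,\nu)^2=o(W_p(\mu,\nu))$ as $W_p(\mu,\nu)\to0$.*

*In particular, all three hold when $\mu$ is absolutely continuous.*

**Proof.** Suppose (i) holds and (ii) fails. By theorem 6, there are $\varepsilon>0$, functions $\phi_k\in\mathcal L$, and couplings $\pi_k$ with first marginal $\mu$, such that
$$0<r_k:=\|x-y\|_{L^p(\pi_k)}\to0,\qquad\int b_{\phi_k}\,d\pi_k\ge\varepsilon r_k.$$
After adding constants and passing to a subsequence, $\phi_k\to\phi$ locally uniformly.

Let $d_k(x)\le2$ be the diameter of the image under $\partial\phi_k$ of the closed ball with center $x$ and radius $\sqrt{r_k}$. Then $d_k(x)\to0$ wherever $\phi$ is differentiable [**13**, theorem 24.5], hence $\mu$-a.e. Also $b_{\phi_k}(x,y)\le|x-y|\,|\phi_k'(x)-\phi_k'(y)|$. Hölder's inequality, with conjugate exponent $p'<\infty$, gives
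$$\varepsilon\le\|d_k\|_{L^{p'}(\mu)}+2\,\pi_k\{|x-y|>\sqrt{r_k}\}^{1/p'}.$$
Both terms tend to $0$, a contradiction. Thus (i) implies (ii), and (ii) implies (iii) by lemma 4.

Suppose (i) fails for some $\phi$. By restricting $\phi$ to a large ball, rescaling and extending, we may take $\phi\in\mathcal L$. A convex function is differentiable wherever all its partial derivatives exist [**13**, theorem 25.2]. So, for some coordinate vector $v$ and $g(t,x)=\phi(x+tv)$, the interval $\partial G_\mu(0)$ has length $\kappa>0$. If $\nu$ is the translate of $\mu$ by $-rv$, then $\partial G_\nu(r)=\partial G_\mu(0)$. Lemma 5 gives $\operatorname{dis}(\mu,\nu)^2\ge\kappa r\ge\kappa W_p(\mu,\nu)$, so (iii) fails. □

Theorem 12 also applies to sampling. In dimensions 2 and 3 it gives a rate faster than $n^{-1/2}$, the rate at which the values $E^\nu f(u)$ themselves converge.

**Corollary 14.** *Let $N\in\{2,3\}$. Let $\mu$ be carried by a bounded connected open set with Lipschitz boundary, on which it has a density bounded above and away from $0$. Let $\mu_n$ be the empirical law of $n\ge2$ independent samples. There are $c,C>0$ such that, outside an event of probability $O(n^{-2})$,*
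$$c\,n^{-2/N}\le\operatorname{reg}(\mu,\mu_n)\le C\,n^{-2/N}(\log n)^{\gamma},$$
*where $\gamma=3/2$ for $N=2$ and $\gamma=2/3$ for $N=3$.*

**Proof.** Under these hypotheses, $W_\infty(\mu,\mu_n)^2\le Cn^{-2/N}(\log n)^\gamma$ outside such an event [**6**, theorem 1.1]. Lemma 9 and theorem 12 then give the upper bound.

For the lower bound, choose $\phi\in\mathcal L$ equal to a positive multiple of $|x|^2$ on an open ball containing the support. On that ball, $b_\phi$ is the same multiple of $|x-y|^2$. Since the density is bounded, half of the mass of $\mu$ lies at distance at least $c'n^{-1/N}$ from the sample points, for some $c'>0$. Apply theorem 6. □

## 3. The mid-course maneuver problem.

The problem studied in [**8**] is to minimize, over $u\in\mathcal U$,
$$\Phi_\mu(u):=l(u)+\int_\Xi Q(u,x)\,\mu(dx),\qquad Q(u,x):=\inf_v\{q(v,x)\mid Rv=p(x)-S(u,x)\}.$$
Here $u$ is the control applied before the random initial state $x$ is known, and $v$ is the correction applied afterwards. We assume:

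(a) $U,V,W$ are Banach spaces, $\mathcal U\subset U$ is nonempty, closed, bounded and convex, and $l:U\to\mathbb R$ is convex and continuous.

(b) $R:V\to W$, $p:\Xi\to W$ and $S:U\times\Xi\to W$ are bounded linear maps, and $R$ is onto.

(c) $q:V\times\Xi\to[0,\infty)$ is convex and bounded on bounded sets.

We take $S$ jointly linear, as it is in the model example of [**8**]. Fix a closed ball $\mathbb B\subset\Xi$, with surface area $|\partial\mathbb B|$.

**Lemma 15.** *$Q$ is convex, and is Lipschitz on $\mathcal U\times\mathbb B$ with some constant $L>0$. There is an integrand $f$, equal to $l+Q$ on $\mathcal U\times\mathbb B$, such that $f/L$ satisfies conditions 1–2 with $D=\mathcal U$.*

**Proof.** $Q$ is a nonnegative infimal projection of a convex function, so it is convex. By the open mapping theorem and (c), it is bounded on bounded subsets of $U\times\Xi$. Hence it is Lipschitz on them. Put
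$$f(u,x)=l(u)+\min_{y\in\mathbb B}\{Q(u,y)+L|x-y|\}\quad\text{for }u\in\mathcal U,$$
and $f=\infty$ otherwise. This function is convex, continuous on the closed set $\mathcal U\times\Xi$, and $L$-Lipschitz in $x$. For $x\in\mathbb B$, the minimum is attained at $y=x$. □

**Theorem 16. Error bounds for the maneuver problem.** *Assume (a)–(c). Let $\mu$ and $\nu$ be carried by $\mathbb B$, and let $u_\nu$ minimize $\Phi_\nu$ on $\mathcal U$. Then*
$$\Phi_\mu(u_\nu)-\inf_{\mathcal U}\Phi_\mu\le L\operatorname{reg}(\mu,\nu).$$
*The right side is $o(W_\infty(\mu,\nu))$ if $\mu$ is absolutely continuous. It is at most $9LM|\partial\mathbb B|\,W_\infty(\mu,\nu)^2$ if $\mu$ has a density bounded by $M$.*

*In the latter case, if $U$ is a Hilbert space and $l-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$, then*
$$\|u_\mu-u_\nu\|\le3\big(LM|\partial\mathbb B|/\alpha\big)^{1/2}\,W_\infty(\mu,\nu).$$

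**Proof.** The first inequality follows from lemma 15, and the $o$-estimate from theorem 13. If the density is at most $M$, lemma 9 with $\bar\rho=M1_{\mathbb B}$ gives $K(\mu)\le M|\partial\mathbb B|$. Under the last hypothesis, $f/L$ satisfies condition 3 for the norm $\sqrt{\alpha/L}\,\|\cdot\|$. Theorem 12 gives the remaining bounds. □

The energy cost $l(u)=\int|u(t)|^2\,dt$ of [**8**] has $\alpha=2$. Suppose that $\mu$ has a bounded density, that $\mathbb B$ is divided into cells of diameter at most $h$, and that the mass of each cell is placed at an arbitrary point of that cell. Then the computed control is within $O(h)$ of the optimal one in $L^2$. Its true cost is within $O(h^2)$ of the minimum, although the computed value may be wrong by an amount of order $h$.

**Remark.** We have not found the exact value of $\operatorname{dis}$ for $N\ge2$, and the constants $1/(2\pi)$ and $9$ in theorem 12 are not claimed to be optimal. In corollary 14, the integrand that produces the lower bound depends on the sample, and the correct logarithmic factor is left open.

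## References

[1] J. Burbea & C.R. Rao, "On the convexity of some divergence measures based on entropy functions," *IEEE Transactions on Information Theory* **28** (1982), 489–495.

[2] G. Carlier, A. Delalande & Q. Mérigot, "Quantitative stability of the pushforward operation by an optimal transport map," arXiv:2401.01088.

[3] G. Carlier & C. Jimenez, "On Monge's problem for Bregman-like cost functions," *Journal of Convex Analysis* **14** (2007), 647–655.

[4] D. Cordero-Erausquin, B. Nazaret & C. Villani, "A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities," *Advances in Mathematics* **182** (2004), 307–332.

[5] E.A. Feinberg, P.O. Kasyanov & J.O. Royset, "Epi-convergence of expectation functions under varying measures and integrands," arXiv:2208.03805.

[6] N. García Trillos & D. Slepčev, "On the rate of convergence of empirical measures in ∞-transportation distance," *Canadian Journal of Mathematics* **67** (2015), 1358–1383.

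[7] M. Hoffhues, W. Römisch & T.M. Surowiec, "On quantitative stability in infinite-dimensional optimization under uncertainty," *Optimization Letters* **15** (2021), 2733–2756.

[8] R. Lucchetti & R.J-B Wets, "Convergence of minima of integral functionals, with applications to optimal control and stochastic optimization," IIASA WP-90-081, December 1990.

[9] R.J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics* **128** (1997), 153–179.

[10] S.M. Pesenti & S. Vanduffel, "Optimal transport divergences induced by scoring functions," arXiv:2311.12183.

[11] N. Peyrousset & B. Tran, "Stability of two-stage stochastic programs under problem-dependent costs," arXiv:2603.08087.

[12] S.T. Rachev & W. Römisch, "Quantitative stability in stochastic programming: the method of probability metrics," *Mathematics of Operations Research* **27** (2002), 792–818.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

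[14] W. Römisch & R. Schultz, "Stability of solutions for stochastic programs with complete recourse," *Mathematics of Operations Research* **18** (1993), 590–609.

[15] W. Römisch & R. Schultz, "Lipschitz stability for stochastic programs with complete recourse," *SIAM J. on Optimization* **6** (1996), 531–547.

[16] A. Shapiro, "Quantitative stability in stochastic programming," *Mathematical Programming* **67** (1994), 99–108.

[17] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.
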